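# Limits of Closed-Form Portfolio Optimization in the Heston Model with Markov Switching

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a power utility investor in the separable Markov modulated Heston model of Escobar, Neykova and Zagst, driven by an irreducible chain with $l\ge2$ states. The value function is known up to an expectation over the chain. We ask whether this expectation can be evaluated as a function of the time to maturity. All parameters are fixed except the volatility of variance $\chi$.

If the mean reversion level switches at all, then outside a locally finite set of $\chi$ there is no formula built from algebraic operations, exponentials and indefinite integrals. For pairwise distinct levels we prove a dichotomy. Either the model is assembled from two-state switches, in a way that we describe explicitly, and Gauss hypergeometric functions solve it for every $\chi$. Or, for all but countably many $\chi$, there is no closed form, even if first-order algebraic ODEs, second-order linear ODEs and generalized hypergeometric functions may be nested freely.

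If the levels are distinct and all transition rates are positive, then outside a locally finite set of $\chi$ every finite cascade of algebraic ODE systems that yields the value function contains a block of at least $l-1$ coupled equations. This bound is attained. Examples show that exceptional values of $\chi$ do occur.

## 1 Introduction

In this paper we determine how explicit the value function of an investor can be made when the long-run level of volatility follows a Markov chain.

In the problem of Merton [16] the value function is elementary. It stays elementary in the Heston model [12]. It is also elementary in a Black–Scholes market with Markov switching, where it is given by a matrix exponential [2]. Escobar, Neykova and Zagst [8] combine the two sources of risk. In their separable model the optimal portfolio is explicit, but the value function contains an expectation over the chain, which solves a linear system of $l$ coupled ODEs. They remark, without proof, that this system has no closed-form solution in general [8, Section 4.2.2]. They suggest the Magnus series, numerical schemes or simulation, and they use simulation for their two-state example.

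Later work has enlarged the class of Markov modulated affine models [13, 17] and studied the same reduced system under fast switching [7]. For a short rate model with two states, a closed form was found by Landén [14]. We know of no earlier proof that the expectation cannot be evaluated, and of no description of the chains for which it can.

Our contribution consists of three results. Each lower bound holds outside an exceptional set of values of $\chi$, which is locally finite, or countable when generalized hypergeometric functions are admitted.

- If the mean reversion level is not constant, quadratures do not suffice (Theorem 4.4).
- If the levels are distinct, special functions suffice exactly for the models of *Ehrenfest type* (Theorem 4.6). For a constant interest rate these are the models whose level is a sum of independent two-state chains.
- If the levels are distinct and all transitions are possible, the $l$ coupled equations can be reduced to $l-1$ and no further, even by nonlinear substitutions (Theorem 4.7).

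The methods have several sources. The solvable cases use the hypergeometric reduction of two-level quantum systems, as in Rosen and Zener [20], and the symmetric powers of Majorana [15]. The link between Fuchsian systems with small residues and the Lie algebra of those residues is known; see Khovanskii [10] and Gontsov and Vyugin [9]. Solvability by linear equations of lower order was studied by Singer [21], and towers with nonlinear steps by Nishioka [18]. Our treatment of nested hypergeometric functions adapts the differential forms argument of Ax [1], as developed in [4], and the use of variational equations in [6]. What we add is the passage to actual market parameters, whose residues need not be small, the use of positivity of the transition rates, and the resulting classification.

Section 2 states the model and defines closed forms. Section 3 explains the approach, and Section 4 contains the solutions and the lower bounds. Examples follow in Section 5, and Section 6 concludes. Standard results and the longest proof are placed in the appendices.

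## 2 Model and closed-form problem

We work in the setting of [8, Section 5.3].

**Definition 2.1 (Separable Markov modulated Heston model).** Let $MC$ be an observable Markov chain on $\{1,\dots,l\}$, $l\ge2$, with irreducible intensity matrix $Q=(q_{ij})$. It is independent of two Brownian motions $W_P,W_X$ with correlation $\rho\in[-1,1]$. While $MC(t)=i$, the interest rate is $r_i$, and the stock price $P_1$ and the factor $X$ satisfy
$$
\begin{aligned}
\mathrm dP_1/P_1&=(r_i+d\nu_iX)\,\mathrm dt+\nu_i\sqrt X\,\mathrm dW_P,\\
\mathrm dX&=\kappa(\theta_i-X)\,\mathrm dt+\chi\sqrt X\,\mathrm dW_X .
\end{aligned}
$$
Here $d,\kappa,\chi,\nu_i,\theta_i>0$. We call the $\theta_i$ the *levels*.

The investor maximizes $\mathbb E[V(T)^\delta/\delta]$, where $V$ is her wealth and $\delta<1$, $\delta\ne0$. Put
$$
p=\frac{\delta}{1-\delta},\qquad \vartheta=\frac1{1+p\rho^2},\qquad \tilde\kappa=\kappa-p\rho d\chi,
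$$
$$
a^2=\tilde\kappa^2-\frac{pd^2\chi^2}{\vartheta}=\kappa^2-2p\rho\kappa d\chi-pd^2\chi^2. \tag{2.1}
$$

We fix all parameters except $\chi$. As in [8], $\chi$ ranges over
$$
I=\{\chi>0:\ \chi^2\le2\kappa\min\nolimits_i\theta_i,\ \tilde\kappa>0,\ a^2>0\},
$$
and we take $a>0$. The set $I$ contains an interval $(0,\chi_0)$. A subset of $I$ is *locally finite* if it meets every compact subset of $I$ in finitely many points.

Write $\tau=T-t$ and
$$
M=Q+\delta\operatorname{diag}(r_i),\qquad \Theta=\operatorname{diag}(\theta_i),\qquad D_\pm=\frac{\vartheta(\tilde\kappa\pm a)}{\chi^2},\qquad c=\frac{D_-}{D_+}.
$$
Then $0<|c|<1$.

**Theorem 2.2 (Value function; [8, Corollary 5.6]).** *For $\chi\in I$, the value function at wealth $v$, factor value $x$ and state $i$ is $\frac{v^\delta}{\delta}\,\xi_i(\tau)e^{D(\tau)x}$, where*
$$
D=\frac{D_--D_+z}{1-z},\qquad z=ce^{-a\tau}, \tag{2.2}
$$
$$
\xi_i(\tau)=\mathbb E\Big[\exp\int_0^\tau\big(\delta r_{MC(s)}+\kappa\theta_{MC(s)}D(\tau-s)\big)\mathrm ds\ \Big|\ MC(0)=i\Big].
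$$
*Equivalently,*
$$
\xi'=(M+\kappa D\Theta)\xi,\qquad \xi(0)=\mathbf 1=(1,\dots,1)^\top. \tag{2.3}
$$

Since $D$ is elementary, the question concerns only $\xi_i$. We regard a formula as a finite sequence of operations, each of which may use all functions obtained so far. Below, a *differential field* is a field of meromorphic functions of $\tau$ on a disc that contains $\mathbb C$ and is closed under differentiation. The disc may be shrunk whenever necessary.

**Definition 2.3 (Cascades and width).** A *cascade* is a finite chain of differential fields starting at $\mathbb C(\tau)$, in which each step $K\subset K'$ has one of the following types.

- **(L)** $K'=K(y)$, where $y$ is algebraic over $K$, or $y'\in K$, or $y'/y\in K$.
- **(S$_m$)** $K'$ is finitely generated over $K$ and has transcendence degree at most $m$.
- **(H)** $K'=K(Z(g))$, where $g\in K$ is not constant and $Z$ is a Wronskian matrix of a basis of solutions of a hypergeometric equation
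$$
P_0(\mathcal E)f=\zeta P_\infty(\mathcal E)f,\qquad \mathcal E=\zeta\,\frac{\mathrm d}{\mathrm d\zeta}. \tag{2.4}
$$
Here $P_0,P_\infty$ are arbitrary monic complex polynomials, not both constant.

The *width* $\operatorname{wd}(f)$ is the least $m$ such that $f$ belongs to a cascade of steps (L) and (S$_m$). We define $\operatorname{wd}_H(f)$ in the same way, with steps (H) also allowed. We say that $f$ has a *closed form* if $\operatorname{wd}_H(f)\le1$.

**Remark 2.4.** A step (S$_m$) can solve any system of $m$ coupled first-order ODEs whose right-hand side is rational or algebraic in the unknowns over $K$.

Width $0$ means solvability by quadratures. Width at most $1$ also admits elliptic functions and Lambert's function. Through the Riccati equation, it admits all second-order linear equations, including those of Bessel, Whittaker, Gauss and Heun. Steps (H) add the generalized hypergeometric functions of every order and Meijer's $G$-functions.

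These functions may be composed freely, and all complex constants are allowed. Taking a limit, summing a series or forming a definite integral that depends on $\tau$ as a parameter is not a step.

## 3 Monodromy approach

We take $z$ from (2.2) as the independent variable. Since $D=D_--(D_+-D_-)z/(1-z)$, System (2.3) becomes
$$
\frac{\mathrm d\xi}{\mathrm dz}=\Big(\frac{A_0}{z}+\frac{A_1}{z-1}\Big)\xi. \tag{3.1}
$$
This is a Fuchsian system. Its residues at $0,1,\infty$ are
$$
A_0=-\frac{M+\kappa D_-\Theta}{a},\qquad A_1=-\frac{2\vartheta\kappa}{\chi^2}\Theta,\qquad A_\infty=\frac{M+\kappa D_+\Theta}{a}.
$$

The residues are rational functions on the complex conic (2.1) in the variables $(\chi,a)$. The conic is irreducible, because the quadratic in $\chi$ has discriminant $4p\kappa^2d^2/\vartheta\ne0$. As $\chi\to\infty$, $|a|$ grows like $|\chi|$ and $D_\pm\to0$. Hence
$$
A_0,\ A_1,\ A_\infty\longrightarrow0\qquad(\chi\to\infty). \tag{3.2}
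$$
This limit lies outside $I$. We use it to show that certain algebraic identities cannot hold on $I$.

Let $\mathfrak l$ be the complex Lie algebra generated by $M$ and $\Theta$. It does not depend on $\chi$, and it is also generated by $A_0$ and $A_1$. System (3.1) makes sense on every finite-dimensional $\mathfrak l$-module. We denote by $Y$ its fundamental matrix with $Y=1$ at $z=c$. Continuation along a loop multiplies $Y$ on the right by a monodromy matrix.

The following degree count is the one that underlies the results on small exponents in [9].

**Lemma 3.1 (Invariant subspaces).** *Let $E$ be a finite-dimensional $\mathfrak l$-module. For $\chi$ outside a locally finite set, a subspace of $E$ is invariant under the monodromy if and only if it is invariant under $\mathfrak l$.*

**Proof.** An $\mathfrak l$-invariant subspace is preserved by every branch of $Y$, and hence by the monodromy.

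Conversely, let $u_1,\dots,u_k$ be a basis of a monodromy invariant subspace. Then $y=Yu_1\wedge\dots\wedge Yu_k$ solves (3.1) on $\Lambda^kE$, and continuation multiplies it by constants. The singularities are regular. So near $s\in\{0,1,\infty\}$, $y$ is the $\lambda_s$-th power of the local coordinate times a holomorphic vector that does not vanish at $s$. Comparing leading terms shows that $\lambda_s$ is an eigenvalue of $A_s$ on $\Lambda^kE$.

It follows that $z^{-\lambda_0}(z-1)^{-\lambda_1}y$ is a polynomial vector of degree
$$
n=-(\lambda_0+\lambda_1+\lambda_\infty).
$$
If $n=0$, substitution in (3.1) shows that $u_1\wedge\dots\wedge u_k$ is an eigenvector of $A_0$ and of $A_1$. The subspace is then $\mathfrak l$-invariant.

If $n\ge1$, then $\det(B+n)=0$, where
$$
B=A_0\otimes1\otimes1+1\otimes A_1\otimes1+1\otimes1\otimes A_\infty\quad\text{on }(\Lambda^kE)^{\otimes3}.
$$
By (3.2), this determinant is a nonzero rational function on the conic, so it has finitely many zeros. On a compact subset of $I$ the matrix $B$ is bounded, so only finitely many $n$ can occur. $\square$

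We can now compute the Galois group of (3.1) over $\mathbb C(z)$, which is the Zariski closure of the monodromy group (Theorem A.2). Let $W$ be an irreducible $\mathfrak l$-module. The derived algebra $\mathfrak d$ of the image of $\mathfrak l$ in $\mathfrak{gl}(W)$ is semisimple, and the image lies in $\mathbb C\oplus\mathfrak d$. Let $\Sigma\subset SL(W)$ be the connected algebraic group with Lie algebra $\mathfrak d$.

**Lemma 3.2 (Galois group).** *For $\chi$ outside a locally finite set, the Galois group $G$ of (3.1) on $W$ satisfies $\Sigma\subset G\subset\mathbb C^*\Sigma$.*

**Proof.** The matrix $Y$ takes values in $\mathbb C^*\Sigma$, which gives the second inclusion. For the first we use a familiar test for Zariski density; compare [5].

Let $\mathfrak s$ be a simple ideal of $\mathfrak d$, with adjoint group $\bar S$. By Jordan's theorem, every finite subgroup of $\bar S$ has an abelian subgroup of index at most some $J=J(\mathfrak s)$. Its irreducible representations therefore have dimension at most $J$. Choose an irreducible representation $E_{\mathfrak s}$ of $\bar S$ of dimension greater than $J$. Apply Lemma 3.1 to $\mathfrak d$ and to the finitely many modules $E_{\mathfrak s}$.

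The Lie algebra of $\operatorname{Ad}G$ is a monodromy invariant subspace of $\mathfrak d$, and hence an ideal. If it missed $\mathfrak s$, the image of $G$ in $\bar S$ would be finite. It would then act reducibly on $E_{\mathfrak s}$, contrary to Lemma 3.1. So $\operatorname{Ad}G=\operatorname{Ad}\Sigma$, and $[G,G]=[\Sigma,\Sigma]=\Sigma$. $\square$

## 4 Explicit solutions and lower bounds

We first derive the closed forms that exist. We then show that quadratures cannot replace them and that, for distinct levels, the list is complete. All statements hold for every initial state $i$.

### 4.1 Models assembled from two-state switches

Let $l=2$. Put $\alpha_i=2\vartheta\kappa\theta_i/\chi^2$, $\beta=\alpha_1-\alpha_2$ and $y=(1-z)^{\alpha_2}\xi$. With $\mathcal E=z\,\mathrm d/\mathrm dz$, System (3.1) reads
$$
\mathcal Ey=A_0y+\frac{\beta z}{1-z}\,y_1e_1. \tag{4.1}
$$
Write $A_0=(a_{jk})$. The second row gives $y_1=(\mathcal E-a_{22})y_2/a_{21}$. Inserting this in the first row gives
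$$
\det(\mathcal E-A_0)\,y_2=z\det(\mathcal E-A_0+\beta E_{11})\,y_2, \tag{4.2}
$$
where $E_{jk}$ denotes a matrix unit. This is Gauss's equation, up to a power of $z$. The calculation applies to any $2\times2$ matrix $M$ with $M_{21}\ne0$ and any diagonal $\Theta$. We have obtained the following result.

**Theorem 4.1 (Solution with two states).** *Let $l=2$. Let $\lambda_1,\lambda_2$ be the eigenvalues of $A_0$, and let $\mu_1,\mu_2$ be those of $\beta E_{11}-A_0$. If $\lambda_1-\lambda_2\notin\mathbb Z$, then*
$$
\xi_2(\tau)=(1-z)^{-\alpha_2}\sum_{k=1}^2C_k\,e^{-a\lambda_k\tau}\,{}_2F_1\big(\lambda_k+\mu_1,\lambda_k+\mu_2;\,1+\lambda_k-\lambda_{3-k};\,z\big).
$$
*The constants $C_k$ are determined by $\xi_2(0)=1$ and $\xi_2'(0)=\delta r_2$. If $\lambda_1-\lambda_2\in\mathbb Z$, one uses any basis of solutions of (4.2) instead. Exchanging the states gives $\xi_1$.*

Products of such solutions solve certain larger systems.

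**Definition 4.2 (Ehrenfest type).** The model is of *Ehrenfest type* if its states can be labelled by the points $j$ of a grid $\prod_{k=1}^N\{0,\dots,n_k\}$ so that the following two conditions hold.

1. Both $\theta_j$ and $q_{jj}+\delta r_j$ are affine functions of $j$.
2. For some positive numbers $u_k^\pm$ and $h(j)$, the only nonzero transition rates are
$$
q_{j,j+e_k}=(n_k-j_k)u_k^+\frac{h(j+e_k)}{h(j)},\qquad q_{j,j-e_k}=j_ku_k^-\frac{h(j-e_k)}{h(j)}.
$$

For $h\equiv1$ the coordinates are independent, and $j_k$ counts how many of $n_k$ independent identical switches are on.

**Theorem 4.3 (Solution for Ehrenfest type).** *In a model of Ehrenfest type, for every $\chi\in I$, each component of $\xi$ is an elementary factor times a polynomial in solutions of equations of the form (4.2) and their derivatives. In particular, $\operatorname{wd}(\xi_i)\le1$ and $\operatorname{wd}_H(\xi_i)=0$. If the interest rate is constant, one may take $h\equiv1$.*

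**Proof.** Write $q_{jj}+\delta r_j+\kappa D\theta_j=b_0(\tau)+\sum_kj_kb_k(\tau)$, where each $b_k$ is affine in $D$. The systems
$$
x_k'=u_k^+y_k,\qquad y_k'=u_k^-x_k+b_ky_k
$$
are covered by the calculation leading to (4.2). Differentiation shows that
$$
\frac{1}{h(j)}\exp\Big(\int_0^\tau b_0\Big)\prod_kx_k^{\,n_k-j_k}y_k^{\,j_k}
$$
solves the ODE in (2.3). Distinct monomials are linearly independent, so the initial values of these solutions span $\mathbb C^l$. Hence $\xi$ is a linear combination of them.

Now let the interest rate be constant. The matrix $\tilde Q=\operatorname{diag}(h)\,Q\operatorname{diag}(h)^{-1}$ then has an affine diagonal $m_0+\sum_kj_km_k$. Let $(1,w_k)^\top$ be the Perron vector of $\left(\begin{smallmatrix}0&u_k^+\\u_k^-&m_k\end{smallmatrix}\right)$. Then $(\prod_kw_k^{j_k})_j$ is a positive eigenvector of $\tilde Q$. So is $h$, because $\tilde Qh=0$. The two are proportional by the Perron–Frobenius theorem, and $w_k^{\pm1}$ can be absorbed into $u_k^\pm$. $\square$

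### 4.2 Models with a switching level

Adjoining $z$ to every field of a cascade preserves the types of its steps, and $\tau$ is an integral over $\mathbb C(z)$. We may therefore let cascades start at $\mathbb C(z)$. We write $G_K$ for the Galois group of (3.1) over a field $K$ of the cascade.

For a real number $\gamma$, let $M_\gamma$ be the matrix that keeps the entries $M_{jk}$ with $\theta_j-\theta_k=\gamma$ and has zeros elsewhere. It is the component of $M$ in an eigenspace of $\operatorname{ad}\Theta$, so it belongs to $\mathfrak l$. For $\gamma\ne0$ its entries are nonnegative.

**Theorem 4.4 (No solution by quadratures).** *If the levels are not all equal, then $\operatorname{wd}(\xi_i)\ge1$ for all $\chi$ outside a locally finite set.*

**Proof.** Let $V_1$ be the smallest $\mathfrak l$-invariant subspace of $\mathbb C^l$ that contains $\mathbf 1$. Let $V_0$ be the largest $\mathfrak l$-invariant subspace of $V_1\cap\ker e_i^\top$.

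Since $Q$ is irreducible, $M_\gamma\neq0$ for some $\gamma\ne0$, and all entries of $e^M$ are positive. Thus
$$
e_i^\top(e^MM_\gamma)^l\,\mathbf 1>0.
$$
If $M_\gamma$ vanished on every composition factor of $V_1/V_0$, then $(e^MM_\gamma)^l$ would map $V_1$ into $V_0$, contradicting this inequality. So $[\Theta,M_\gamma]=\gamma M_\gamma$ is nonzero on some composition factor $W$. The semisimple group $\Sigma$ of this factor is nontrivial.

Exclude the values of $\chi$ from Lemma 3.1 for $\mathbb C^l$ and from Lemma 3.2 for $W$. Let $G$ be the Galois group on $\mathbb C^l$. By Lemma 3.1, $V_1$ is spanned by $G\mathbf 1$, and $V_0$ is the kernel of $u\mapsto e_i^\top Yu$ on $V_1$. Hence $V_1/V_0$ is isomorphic, as a $G$-module, to the span of the Galois conjugates of $\xi_i=e_i^\top Y\mathbf 1$.

Let $G^\infty$ be the last term of the derived series of the identity component $G^0$. It is connected, perfect and normal in $G$. In a step (L), the group $G_{K'}$ contains either $G_K^0$ or $[G_K,G_K]$, by Theorem A.1. So $G^\infty\subset G_K$ throughout any cascade of such steps.

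If $\operatorname{wd}(\xi_i)=0$, then $G^\infty$ fixes $\xi_i$. Being normal, it fixes all conjugates of $\xi_i$. Thus $G^0$ acts on $W$ through a solvable group, which contradicts Lemma 3.2. $\square$

The exponential of a matrix with entries of width $0$ again has entries of width $0$. Under the conditions of Theorem 4.4, therefore, no truncation of the Magnus series is exact. Neither is any finite product of matrix exponentials of iterated integrals.

### 4.3 Models with distinct levels

Now let the levels be pairwise distinct. Every $\Theta$-invariant subspace is then a coordinate subspace. Since $Q$ is irreducible, $W=\mathbb C^l$ is an irreducible $\mathfrak l$-module, with $\mathfrak d=[\mathfrak l,\mathfrak l]$. The next theorem reduces the lower bounds to a calculation with two matrices.

**Theorem 4.5 (General lower bound).** *Let the levels be distinct, and let $\mathfrak s$ be a simple ideal of $\mathfrak d$ with rank $\operatorname{rk}\mathfrak s\ge2$. Then*

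1. *$\operatorname{wd}(\xi_i)\ge\operatorname{rk}\mathfrak s$ for all $\chi$ outside a locally finite set;*
2. *$\operatorname{wd}_H(\xi_i)\ge\operatorname{rk}\mathfrak s$ for all $\chi$ outside a countable set.*

**Proof.** Let $S\subset\Sigma$ be the connected normal subgroup with Lie algebra $\mathfrak s$, and put $m=\operatorname{rk}\mathfrak s-1$. As $m\ge1$, every step (L) is a step (S$_m$). We show that $S\subset G_K$ for every field $K$ of a cascade. For $K=\mathbb C(z)$ this is Lemma 3.2.

In a step (S$_m$), additivity of transcendence degrees gives
$$
\dim G_{K'}=\operatorname{trdeg}\big(K'(Y)/K'\big)\ge\operatorname{trdeg}\big(K(Y)/K\big)-m=\dim G_K-m.
$$
So $S\cap G_{K'}$ has codimension at most $m$ in $S$. By Lemma A.4 it equals $S$. For a step (H), the inclusion $S\subset G_{K'}$ is Lemma B.3, which excludes a further countable set of $\chi$. That set does not depend on the cascade.

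Suppose that $\xi_i\in K$. Then $S$ fixes $\xi_i$, so $e_i^\top Y(\sigma\mathbf 1-\mathbf 1)\equiv0$ for all $\sigma\in S$. The vectors $u$ with $e_i^\top Yu\equiv0$ form a proper $G$-invariant subspace. This subspace is zero, because $\Sigma\subset G$ acts irreducibly. Thus $S$ fixes $\mathbf 1$.

The fixed space of the normal subgroup $S$ is $\Sigma$-invariant, so it is all of $\mathbb C^l$. This is impossible, since $S\neq\{1\}$. $\square$

**Theorem 4.6 (Classification of closed forms).** *Let the levels be distinct.*

1. *If the model is of Ehrenfest type, the value function has a closed form for every $\chi\in I$.*
2. *Otherwise it has a closed form for at most countably many $\chi$, and $\operatorname{wd}(\xi_i)\ge2$ outside a locally finite set.*

**Proof.** The first statement is Theorem 4.3. For the second, by Theorem 4.5, it suffices to show that the model is of Ehrenfest type whenever all simple ideals of $\mathfrak d$ are isomorphic to $\mathfrak{sl}_2$.

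In that case $\mathbb C^l\cong\bigotimes_k\operatorname{Sym}^{n_k}\mathbb C^2$. Each of $M$ and $\Theta$ is a scalar plus a sum of $2\times2$ matrices acting on the individual factors. The components of $\Theta$ are diagonalizable, because $\operatorname{ad}\Theta$ is. Choose bases in which they are diagonal.

On $\operatorname{Sym}^n\mathbb C^2$, use the coordinates in which $(x,y)^{\otimes n}$ has entries $x^{n-j}y^j$. A matrix $\left(\begin{smallmatrix}*&u^+\\u^-&*\end{smallmatrix}\right)$ then acts with entry $(n-j)u^+$ at $(j,j+1)$, entry $ju^-$ at $(j,j-1)$, and a diagonal that is affine in $j$.

The matrix $\Theta$ is diagonal in both the old and the new coordinates, and its eigenvalues are simple. So the two coordinate systems differ by a relabelling and by nonzero complex factors $h(j)$. This gives the formulas of Definition 4.2 with complex $u_k^\pm$ and $h$. The rates are nonnegative, so these numbers may be replaced by their absolute values. Finally, $u_k^\pm\ne0$ because $Q$ is irreducible. $\square$

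For a chain that can jump between any two states, the width is as large as the size of the system allows.

**Theorem 4.7 (Exact number of coupled equations).** *Let the levels be distinct. Assume that $q_{jk}>0$ for all $j\ne k$, or that the differences $\theta_j-\theta_k$, $j\ne k$, are pairwise distinct. Then*
$$
\operatorname{wd}(\xi_i)=l-1
$$
*for all $\chi$ outside a locally finite set. If $l\ge3$, then also $\operatorname{wd}_H(\xi_i)=l-1$ outside a countable set.*

**Proof.** Put $y=\xi/\xi_i$ and $N=M+\kappa D\Theta$. The $l-1$ ratios $y_j$, $j\ne i$, solve $y_j'=(Ny)_j-y_j(Ny)_i$, and $\xi_i'/\xi_i=(Ny)_i$. So the width is at most $l-1$.

For $l=2$ the lower bound is Theorem 4.4. For $l\ge3$ it follows from Theorem 4.5 once we show that $\mathfrak d=\mathfrak{sl}_l$.

If the differences are distinct, the matrices $M_\gamma$ give $E_{jk}\in\mathfrak l$ whenever $q_{jk}>0$. These generate $\mathfrak{sl}_l$, because $Q$ is irreducible.

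If all rates are positive, order the levels increasingly. The two extreme differences occur only once, so $E_{1l},E_{l1}\in\mathfrak l$. Hence $E_{11}-E_{ll}\in\mathfrak l$. The components of $M$ for the eigenvalues $\pm1$ of $\operatorname{ad}(E_{11}-E_{ll})$ are
$$
N_+=\sum_{1<j<l}(q_{1j}E_{1j}+q_{jl}E_{jl}),\qquad N_-=\sum_{1<j<l}(q_{j1}E_{j1}+q_{lj}E_{lj}).
$$
They lie in $\mathfrak l$, and so does
$$
[E_{1l},N_-]=\sum_{1<j<l}(q_{lj}E_{1j}-q_{j1}E_{jl}).
$$

Fix $1<j<l$. Take the components of $N_+$ and $[E_{1l},N_-]$ for the eigenvalue $\theta_1-\theta_j$ of $\operatorname{ad}\Theta$. If no $k$ satisfies $\theta_k-\theta_l=\theta_1-\theta_j$, they are nonzero multiples of $E_{1j}$. Otherwise they are
$$
q_{1j}E_{1j}+q_{kl}E_{kl}\qquad\text{and}\qquad q_{lj}E_{1j}-q_{k1}E_{kl},
$$
which are linearly independent because the rates are positive. In both cases $E_{1j}\in\mathfrak l$. The same argument for $M^\top$ gives $E_{j1}\in\mathfrak l$. Together with $E_{1l}$ and $E_{l1}$, these matrices generate $\mathfrak{sl}_l$. $\square$

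**Remark 4.8.** For $\rho=0$, $\delta=-1$, $d=2$ and $r_i=0$, one has $\xi_i(\tau)e^{D(\tau)x}=\mathbb E\exp(-\int_0^\tau X)$. The results therefore also apply to bond prices in the Cox–Ingersoll–Ross model with a switching level.

## 5 Examples

### 5.1 Two states

**The numerical example of [8].** Section 5.4 of [8] uses
$$
\kappa=4,\quad \chi=0.35,\quad d=1.7,\quad \rho=-0.8,\quad \theta=(0.02,0.04),\quad r=(0.03,0.01),
$$
with $q_{12}=1.0909$, $q_{21}=3.4413$ and $\delta\in\{0.3,-1\}$. Theorem 4.1 replaces the simulation of the chain by two hypergeometric series with argument $|z|<0.003$.

Neither parameter set is exceptional for Theorem 4.4. To three decimals, the exponent differences of (4.2) at $0,1,\infty$ are
$$
(1.083,\ 2.025,\ 1.037)\quad\text{and}\quad(1.199,\ 2.921,\ 1.656).
$$
By Kimura's theorem [11], a nonzero solution by quadratures requires one of three things: a signed sum of the differences is an integer, two of them lie in $\frac12+\mathbb Z$, or all three have distance at least $\frac15$ from $\mathbb Z$. None of these holds.

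**Exceptional values occur.** Consider any two-state model with $\theta_1\ne\theta_2$. As $\chi\downarrow0$, the matrix $A_0$ converges and $|\beta|\to\infty$. The ordered eigenvalues $\lambda_k,\mu_k$ are real and continuous in $\chi$, and $\mu_1+\mu_2=\beta-\operatorname{tr}A_0$. So one of the numbers $\lambda_1+\mu_k$ is an integer for infinitely many $\chi$.

At these values Gauss's equation is reducible, and hence solvable by quadratures. The words "locally finite" in Theorem 4.4 therefore cannot be replaced by "finite".

**A market that is elementary for every investor.** Let $\rho=0$ and $r_1=r_2=0$, and suppose that
$$
\theta_1-\theta_2=\chi^2/\kappa,\qquad q_{12}-q_{21}=\kappa.
$$
Put $\bar\theta=(\theta_1+\theta_2)/2$, $\bar q=(q_{12}+q_{21})/2$ and $b=(\kappa-\chi^2D)/2$. Then $b'+b^2=a^2/4$. Writing $\xi=\exp(\kappa\bar\theta\int_0^\tau D-\bar q\tau)\,y$ gives
$$
y_1'=-by_1+q_{12}y_2,\qquad y_2'=by_2+q_{21}y_1.
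$$
As in the classical Darboux factorization, $y_2''=\omega^2y_2$ with $\omega^2=a^2/4+q_{12}q_{21}$. Hence
$$
\xi_2(\tau)=\exp\Big(\kappa\bar\theta\int_0^\tau D-\bar q\tau\Big)\Big(\cosh\omega\tau+\frac{\bar q}{\omega}\sinh\omega\tau\Big).
$$
This is elementary for every admissible $\delta$. So Theorem 4.4 would be false if $\delta$ were varied in place of $\chi$.

### 5.2 Three or more states

**Calm, normal and turbulent markets.** Let $l=3$ and $\theta_1<\theta_2<\theta_3$. The model is of Ehrenfest type exactly when
$$
q_{13}=q_{31}=0,\qquad q_{12}q_{21}=q_{23}q_{32},\qquad \theta_1+\theta_3=2\theta_2,\qquad M_{11}+M_{33}=2M_{22}.
$$
Any possibility of a direct jump from the calm to the turbulent state therefore rules out a closed form for all but countably many $\chi$.

If the other parameters are algebraic numbers, then $\mathfrak l$, its simple ideals and the modules used above are defined over $\overline{\mathbb Q}$. Every excluded $\chi$ is then a zero of a nonzero algebraic function over $\overline{\mathbb Q}$, and so is algebraic. An explicit model without a closed form is thus
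$$
\kappa=4,\quad \chi=\pi/9,\quad d=1.7,\quad \rho=-0.8,\quad \delta=-1,\quad \theta=(0.02,0.03,0.04),
$$
with $r_i=0.02$, $\nu_i=1$ and $q_{jk}=1$ for $j\ne k$.

**Repeated levels.** Theorem 4.6 needs distinct levels. If $\theta_2=\dots=\theta_l$, there is a closed form for every $Q$, as we now show. Equation (4.1) still holds. Let $U$ be the span of the vectors $A_0^ke_1$, and put $n=\dim U$. Modulo $U$, (4.1) has constant coefficients in $\tau$. By variation of constants, it suffices to solve it in $U$.

Choose a linear form $\varphi$ on $U$ with $\varphi(A_0^ke_1)=0$ for $k<n-1$ and $\varphi(A_0^{n-1}e_1)=1$. For $f=\varphi(y)$ and $k<n$ we get $\mathcal E^kf=\varphi(A_0^ky)$. These forms are a basis of $U^*$. So they determine $y$, and $y_1=R(\mathcal E)f$ for a polynomial $R$ of degree less than $n$.

Let $P_0$ be the characteristic polynomial of $A_0|_U$. Then $P_0(\mathcal E)f=\beta zy_1/(1-z)$. This is (2.4) with $P_\infty=P_0+\beta R$.

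## 6 Conclusion

We examined whether the expectation over the chain in the solution of [8] can be removed. For distinct levels, and apart from countably many values of $\chi$, it can be removed exactly in the models of Ehrenfest type. These include all two-state models. For chains that can jump between any two states, the coupled system can be shortened by one equation and, outside a locally finite set of $\chi$, by no more. The optimal portfolio remains explicit in all these cases. We have not classified the closed forms for repeated levels or at the exceptional values of $\chi$.

## Appendix A: General results on differential Galois groups

We collect the standard facts used in the proofs.

**Theorem A.1 (Picard–Vessiot theory; [19, Chapter 1]).** *Let $Y$ be a fundamental matrix of a linear system over a differential field $K$.*

1. *The differential $K$-automorphisms of $K(Y)$ act by $Y\mapsto Y\sigma$. They form a linear algebraic group $G_K$ of dimension $\operatorname{trdeg}(K(Y)/K)$.*
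2. *Each $x\in\operatorname{Lie}G_K$ defines a $K$-derivation $\partial_x$ of $K(Y)$ that commutes with $\mathrm d/\mathrm d\tau$ and satisfies $\partial_xY=Yx$. These derivations span all $K$-derivations over $K(Y)$.*
3. *The group $G_K$ maps onto the Galois group of any system over $K$ that has a fundamental matrix in $K(Y)$.*
4. *If $K\subset K'$, then $G_{K'}\subset G_K$. If $K'$ is generated by a fundamental matrix of a system over $K$, then $G_{K'}$ is normal, and $G_K/G_{K'}$ is a quotient of the Galois group of $K'/K$. That group is abelian when an integral or the exponential of an integral is adjoined.*

**Theorem A.2 (Fuchsian systems; [19, Chapter 5]).** *The Galois group over $\mathbb C(z)$ of a Fuchsian system is the Zariski closure of its monodromy group. At a pole with residue $A$, the local monodromy has eigenvalues $e^{2\pi\mathrm i\lambda}$, where $\lambda$ runs through the eigenvalues of $A$.*

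**Theorem A.3 (Hypergeometric monodromy; see [3, Section 2]).** *If $\deg P_0\ne\deg P_\infty$, Equation (2.4) is singular only at $0$ and $\infty$, so its monodromy group is cyclic. If the degrees agree, it is singular only at $0,1,\infty$, and its local monodromy $\gamma$ at $1$ satisfies $\operatorname{rank}(\gamma-1)\le1$.*

**Lemma A.4 (Bounds by the rank).** *Let $S$ be a connected algebraic group with simple Lie algebra $\mathfrak s$. Every nontrivial finite-dimensional representation of $\mathfrak s$ has more than $\operatorname{rk}\mathfrak s$ distinct nonzero weights. Every proper closed subgroup $P\subset S$ has codimension at least $\operatorname{rk}\mathfrak s$.*

**Proof.** The weights span the dual of a Cartan subalgebra, and their sum with multiplicities is zero. This gives the first claim.

A maximal torus acts on the irreducible variety $S/P$ with finite kernel. For a torus action, the stabilizer of a generic point is the kernel. So some orbit has dimension $\operatorname{rk}\mathfrak s$. $\square$

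## Appendix B: Appendix for Section 4

We keep the assumptions and notation of Theorem 4.5 and its proof, and we exclude the values of $\chi$ from Lemma 3.2. The system (3.1) on the module $\mathfrak s$ has fundamental matrix $Y_1=\operatorname{Ad}Y|_{\mathfrak s}$. Its monodromy group is Zariski dense in the adjoint group $\bar S$. Let $U_0,U_1,U_\infty$ be its local monodromies.

These three singularities turn out to be essentially different, and a hypergeometric equation can account for only two of them.

**Lemma B.1 (Local monodromy).** *For $\chi$ outside a countable set:*

1. *every positive power of each $U_s$ has more than three distinct eigenvalues;*
2. *for $s\ne s'$, no positive power of $U_s$ is conjugate to a positive power of $U_{s'}$.*

**Proof.** The centralizer of $\Theta$ in $\mathfrak s$ consists of diagonal matrices, so it is abelian. Hence the component of $\Theta$ in $\mathfrak s$ is regular semisimple, and all roots take real values on it. Call a root positive if this value is positive. Since $\operatorname{rk}\mathfrak s\ge2$, some positive root is a sum of two positive roots. So $\operatorname{ad}\Theta$ has at least five distinct eigenvalues on $\mathfrak s$.

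The eigenvalues of the three operators $\operatorname{ad}A_s$ on $\mathfrak s$ are meromorphic functions on a compact connected Riemann surface that covers the conic (2.1). By (3.2), every integer linear combination of them vanishes above $\chi=\infty$. It is therefore identically zero or nonconstant. In the second case it takes integer values at only countably many points.

Exclude the corresponding $\chi$ for all such combinations. For the remaining $\chi$, a combination that takes an integer value is identically zero. By Theorem A.2, a failure of the first claim would mean that $\operatorname{ad}A_s$ has at most three eigenvalues everywhere on the conic. A failure of the second would mean that the spectra of $\operatorname{ad}A_s$ and $\operatorname{ad}A_{s'}$ are everywhere proportional, with a fixed positive factor.

Consider the point $(\chi,a)=(0,\kappa)$. There $D_-=pd^2/(\tilde\kappa+a)$ is finite, so $A_0$ stays bounded. On the other hand, $\chi^2A_1$ and $\chi^2A_\infty$ tend to nonzero multiples of $\Theta$. At $(0,-\kappa)$ the roles of $A_0$ and $A_\infty$ are exchanged. These limits rule out both failures. $\square$

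**Lemma B.2 (Algebraic arguments).** *Let $\chi$ be as in Lemma B.1. Let $z,g$ be nonconstant regular functions on a smooth connected algebraic curve $C$, both omitting $0$ and $1$. Pull back the system on $\mathfrak s$ by $z$, and pull back any equation (2.4) by $g$. Then the Zariski closure $\mathcal M$ of their joint monodromy group contains $\bar S\times\{1\}$.*

**Proof.** Let $\Gamma$ be the Zariski closure of the monodromy group of (2.4). After passing to a finite cover of $C$, we may assume that $\mathcal M$ is connected. A nonconstant map of curves induces a map of fundamental groups whose image has finite index. So $\mathcal M$ projects onto $\bar S$ and onto $\Gamma^0$.

Suppose that the claim fails. As $\bar S$ is simple, $\mathcal M$ is then the graph of a surjection $\Gamma^0\to\bar S$. In particular $\Gamma$ is not abelian, and the second case of Theorem A.3 applies.

Replace the representation of $\Gamma$ by the direct sum of its composition factors. This divides $\Gamma$ by a normal unipotent subgroup, on which the surjection is trivial. It makes $\Gamma$ reductive and preserves the bound $\operatorname{rank}(\gamma-1)\le1$. Now $\operatorname{Lie}\Gamma$ has a simple ideal $\mathfrak t$ that is isomorphic to $\mathfrak s$, both as a Lie algebra and as a representation of $\pi_1(C)$.

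We claim that every $\gamma\in\Gamma$ with $\operatorname{rank}(\gamma-1)\le1$ normalizes $\mathfrak t$. Otherwise $\gamma\mathfrak t\gamma^{-1}$ is a different simple ideal, and it commutes with $\mathfrak t$. Let $\iota$ be a Chevalley involution of $\mathfrak t$, which acts as $-1$ on a Cartan subalgebra. Then
$$
x\mapsto x+\gamma\,\iota(x)\gamma^{-1}
$$
is a faithful representation of $\mathfrak t$. It sends each $x$ in the Cartan subalgebra to $[x,\gamma-1]\gamma^{-1}$, which has rank at most $2$. But by Lemma A.4, a generic such $x$ has an image of rank at least $3$. This proves the claim.

The stabilizer of $\mathfrak t$ has finite index in $\Gamma$, and it contains all conjugates of the local monodromy at $1$. The corresponding cover of the $\zeta$-sphere is therefore ramified only over $0$ and $\infty$. It has the form $\zeta=\tilde\zeta^N$, with one point over each of them. The local system $\mathfrak t$ is defined on this cover, and $g$ lifts to it because $\Gamma^0$ stabilizes $\mathfrak t$.

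Consider the local monodromy of $\mathfrak t$ at a point of the smooth completion of $C$.

- At a zero of $g$, it is conjugate to a positive power of one fixed operator.
- At a pole of $g$, it is conjugate to a positive power of a second fixed operator.
- Elsewhere it is induced by some $\gamma$ with $\operatorname{rank}(\gamma-1)\le1$. Its eigenvalues then lie in $\{1,(\det\gamma)^{\pm1}\}$.

Choose three points at which $z=0,1,\infty$. There the local monodromies are conjugate to positive powers of $U_0,U_1,U_\infty$. By the first part of Lemma B.1, each point is a zero or a pole of $g$. Two of them are of the same kind, which contradicts the second part. $\square$

In a cascade, the argument $g$ need not be algebraic in $z$. The last lemma reduces the general case to the algebraic one by the method of [1, 4].

**Lemma B.3 (Hypergeometric steps).** *Let $\chi$ be as in Lemma B.1, and let $m=\operatorname{rk}\mathfrak s-1$. Suppose that $K$ is obtained from $\mathbb C(z)$ by steps (S$_m$) and (H), and that $S\subset G_K$. If $K\subset K'$ is a step (H), then $S\subset G_{K'}$.*

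**Proof.** Write $K'=K(Y_2)$ with $Y_2=Z(g)$, where $\mathrm dZ/\mathrm d\zeta=B_2(\zeta)Z$. Write the system on $\mathfrak s$ as $\mathrm dY_1/\mathrm dz=B_1(z)Y_1$. Put
$$
\hat Y=\operatorname{diag}(Y_1,Y_2),\qquad F=K(\hat Y).
$$
Let $\mathfrak g$ be the Lie algebra of the Galois group of $F/K$. It projects onto $\mathfrak s=\operatorname{Lie}\bar S$.

By Levi's theorem, some subalgebra $\mathfrak s'\subset\mathfrak g$ projects isomorphically onto $\mathfrak s$. Let $\mathfrak n$ be the ideal of $\mathfrak g$ generated by $\mathfrak s'$. Then $\mathfrak n=[\mathfrak n,\mathfrak n]$, since the right side is also an ideal containing $\mathfrak s'$. Let $P$ be the algebraic group of invertible matrices that normalize $\mathfrak n$. We shall show that $\bar S\times\{1\}\subset P$.

*Step 1: a filtration.* Let $\Omega_K$ and $\Omega_F$ be the spaces of Kähler differentials over $\mathbb C$. They carry the Lie derivative
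$$
\mathcal L(f\,\mathrm dh)=f'\,\mathrm dh+f\,\mathrm d(h'),
$$
where primes denote $\mathrm d/\mathrm d\tau$. The fields $K_j$ of the cascade give an $\mathcal L$-stable filtration of $\Omega_K$. Its first term has dimension $1$, and its successive quotients are $K\otimes\Omega_{K_{j+1}/K_j}$.

For a step (S$_m$), the quotient has dimension at most $m$. For a step (H) with fundamental matrix $Z_j$, it is spanned by the entries of $Z_j^{-1}\mathrm dZ_j$. These are annihilated by $\mathcal L$ in the quotient, because $Z_j'Z_j^{-1}$ has entries in $K_j$. We can therefore refine the filtration so that all quotients have dimension at most $m$.

Let $\mathcal H$ be the kernel of $\mathcal L$ on $F\otimes_K\Omega_K\subset\Omega_F$. It inherits a filtration whose quotients have complex dimension at most $m$. The algebra $\mathfrak g$ acts on $\mathcal H$ by $\partial_x\otimes1$ and preserves this filtration. By Lemma A.4 and complete reducibility, $\mathfrak s'$ acts trivially. Hence $\mathfrak n$ acts trivially on $\mathcal H$.

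*Step 2: the connection form.* Define matrices of differentials by
$$
\omega=\operatorname{diag}\big(B_1(z)\,\mathrm dz,\ B_2(g)\,\mathrm dg\big),\qquad \eta=\hat Y^{-1}(\mathrm d\hat Y-\omega\hat Y).
$$
The matrix $B=\hat Y'\hat Y^{-1}$ commutes with $\omega$, and $\mathcal L\omega=\mathrm dB$. Therefore
$$
\mathcal L(\mathrm d\hat Y-\omega\hat Y)=B(\mathrm d\hat Y-\omega\hat Y),
$$
so $\mathcal L\eta=0$. For $x\in\mathfrak g$, the contraction of $\eta$ with $\partial_x$ is $x$, and its Lie derivative along $\partial_x$ is $[\eta,x]$.

Let $\varphi$ be a linear form on matrices that vanishes on $\mathfrak g$. By Theorem A.1, the contraction of $\varphi(\eta)$ with every $K$-derivation of $F$ is zero. Thus $\varphi(\eta)\in F\otimes_K\Omega_K$, and so $\varphi(\eta)\in\mathcal H$. Step 1 gives $\varphi([\eta,x])=0$ for all $x\in\mathfrak n$.

Write $\eta=\sum_ky_k\eta_k$, with constant matrices $y_k$ and differentials $\eta_k$ that are linearly independent over $\mathbb C$. We have shown that $[y_k,\mathfrak n]\subset\mathfrak g$. Since $\mathfrak n=[\mathfrak n,\mathfrak n]$, the Jacobi identity gives
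$$
[y_k,\mathfrak n]\subset[\mathfrak g,\mathfrak n]\subset\mathfrak n.
$$
So $\eta$ takes values in $\operatorname{Lie}P$.

*Step 3: restriction to a curve.* The field $F$ is finitely generated over $\mathbb C$. Choose a smooth affine variety with function field $F$ on which $z$, $g$, $\hat Y^{\pm1}$ and the $\eta_k$ are regular, and on which $z$ and $g$ omit $0$ and $1$. The first block of $\hat Y$ takes values in $\bar S$ there, because the equations of $\bar S$ hold for $Y_1$ in $F$.

Choose an irreducible curve in this variety on which neither $z$ nor $g$ is constant, and let $C$ be its normalization. On $C$, solve $\mathrm d\mathcal Y=\omega\mathcal Y$ with $\mathcal Y=\hat Y$ at a base point. Then $U=\hat Y^{-1}\mathcal Y$ satisfies $\mathrm dU=-\eta U$ and starts at the identity. So every branch of $U$ lies in $P$.

Since $\hat Y$ is single-valued on $C$, the monodromy group of $\mathcal Y$ lies in $P$. Lemma B.2 now gives $\bar S\times\{1\}\subset P$.

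*Step 4: conclusion.* It follows that
$$
\mathfrak s\oplus0=[\mathfrak s\oplus0,\ \mathfrak s']\subset\mathfrak n\subset\mathfrak g.
$$
So the Galois group of $F/K$ contains $\bar S\times\{1\}$, and this subgroup fixes $K'$. By Theorem A.1, $G_{K'}$ maps onto $\bar S$, and it is normal in $G_K\supset S$. Hence $S=[S,G_{K'}]\subset G_{K'}$. $\square$
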